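# Invisible Growth: AboveThreshold Is Optimal for Black-Box Monitoring of Monotone Statistics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines how accurately a monotone statistic can be monitored with differential privacy by an algorithm that knows only the statistic's values and its sensitivity.

The question comes from the k-anonymity server of Epasto et al. [1], which periodically restarts the AboveThreshold algorithm [2]. That server reads only aggregated counts. Its privacy proof uses one property of them: a join raises a count by 0 or 1, and only if the count's time interval contains the join. We call an algorithm *black-box* if this property alone makes it private. We ask whether any black-box algorithm can do better, even when each answer need only be correct with probability $2/3$ on its own.

Throughout, $T$ is the number of steps, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/2$. We write

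$$\ell=\log(\varepsilon/\delta)\in[1,\infty],\qquad \Gamma(R)=\frac{\sqrt{R\cdot\min\{R,\ell\}}}{\varepsilon}.$$

The first three results below hold whenever $\varepsilon$ is below an absolute constant. Section 3 gives slightly wider conditions.

1. **Invisible growth (Theorem 3.1).** For every online black-box $(\varepsilon,\delta)$-DP algorithm, there is a nondecreasing input that reaches $\Omega(\log T/\varepsilon)$ unnoticed. The *entire output sequence* up to that moment is within total variation distance $1/10$ of the output on the all-zero input. Even an observer who knows both inputs cannot reliably tell them apart. If the algorithm must watch $R$ consecutive blocks of length $2^h$, the invisible growth is $\Omega(h\,\Gamma(R))$.

2. **Periodic restart is optimal (Theorem 3.2).** Let the window size be $w$ and the threshold be $k$, and allow a *true* answer to be $\sigma$ steps out of date. For $2\le\sigma\le w\le T/3$, the optimal black-box error is $\Theta(\min\{k,\Gamma(\lceil w/\sigma\rceil)\log\sigma\})$.

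3. **Sparse vector is optimal (Theorem 3.3).** For $n$ above a constant and $n\le\sqrt T$, the optimal black-box error for tracking a nondecreasing statistic with values in $[0,n]$ is
$$\Theta\Big(\min\Big\{n,\ \big(n\log T/\varepsilon\big)^{1/2},\ \big(n\,\ell\log^2T/\varepsilon^2\big)^{1/3}\Big\}\Big).$$

4. **The value of more structure (Theorem 5.1).** Suppose one record can affect the statistic during at most $v$ time intervals, and $0<\delta\le\varepsilon/\log^3T$. The optimal error for one threshold, with each answer judged separately, is $\min\{\log T,(v\log^2T)^{1/3}\}/\varepsilon$, up to a factor $O(\log^{2/3}(1/\delta))$.

The closest earlier result is by Cohen, Lyu, Nelson, Sarlós and Stemmer [3]. They prove an $\Omega(\log T)$ bound for one threshold on a counter, when $\delta=O(1/\log T)$ and all answers until halting must be correct together. Their bound needs no black-box assumption, but for counters neither of their two conditions can be dropped (see [3] and Section 5). For general monotone statistics we remove both conditions and obtain the optimal dependence on $R$, $\varepsilon$ and $\delta$. Our hard inputs use nested dyadic intervals, as theirs do.

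Sparse vector is the standard tool for monotone statistics [4], and the upper bounds in results 2 and 3 are routine. Jain et al. [5] prove polynomial lower bounds for a specific monotone statistic, tight up to logarithmic factors. Selection lower bounds [6] give a factor $\sqrt R\log T$ for non-monotone queries. Such offline arguments cannot give our bounds: for fixed $\varepsilon,\delta>0$, the crossing of a monotone sequence can be found offline with error $\widetilde O(2^{\log^*T})$ [7].

Section 2 defines the model. Section 3 states the main theorem and derives the two optimality results, and Section 4 proves the main theorem. Section 5 treats statistics with limited variation.

## 2 Preliminaries

Steps are numbered $0,\dots,T-1$, and logarithms are in base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Input datasets (sequences and aggregated)

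A *monotone sequence* is a nondecreasing sequence of nonnegative integers. An *$R$-block input* is a concatenation of $R$ monotone sequences of equal length.

An *aggregated dataset* assigns a nonnegative integer $S[i,j]$ to each interval of steps, and this value does not decrease when the interval is enlarged. As in [1], $S[i,j]=S[0,j]$ for $i<0$.

**Definition 2.1 (Neighboring Inputs).** *Two sequences or block inputs are neighbors if one minus the other has all entries in $\{0,1\}$. Two aggregated datasets are neighbors if the same holds and, in addition, some step lies in every interval on which they differ.*

For aggregated datasets, this is the property in Observation 2.2 of [1].

**Observation 2.2.** *If block inputs $x,y$ differ by at most $b$ in every entry, they are joined by a chain of at most $2b$ neighbor steps through inputs that are at most $\max\{x,y\}$ entrywise.*

Indeed, the inputs $\min\{x+i,\max\{x,y\}\}$, for $i=0,\dots,b$, lead from $x$ to $\max\{x,y\}$. The same construction works from $y$.

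### 2.2 Algorithm Output

All algorithms are online. At step $t$ an algorithm reads $x_t$, or all values $S[\cdot,t]$, and outputs $o_t$. Outputs lie in a countable set. This loses nothing for our accuracy bounds, since real outputs can be rounded. We write $d_t(x,y)$ for the total variation distance between the laws of $(o_0,\dots,o_t)$ on inputs $x$ and $y$.

**Definition 2.3 (Accuracy).** *A server has staleness $\sigma$ and margin $A$, a nonnegative integer, if for every $S$ and $t$:*

- *if $S[t-w+1,t]\ge k+A$, then $\Pr[o_t=true]\ge2/3$;*
- *if $S[t-w+1-\sigma,t]<k-A$, then $\Pr[o_t=false]\ge2/3$.*

*A tracker has error $A$ if $\Pr[|o_t-x_t|\le A]\ge2/3$ for every input $x$ and step $t$.*

The server of [1] keeps answering *true* until its next restart, so it corresponds to $\sigma=w$.

### 2.3 Differential Privacy

**Definition 2.4 (Differential Privacy).** *Two laws $P,Q$ are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output sequences on any two neighbors have $(\varepsilon,\delta)$-close laws.*

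By group privacy, inputs that are $j$ neighbor steps apart give $(j\varepsilon,e^{j\varepsilon}\delta/\varepsilon)$-close laws. The total variation distance of these laws is at most $j(\varepsilon+\delta)$.

**Lemma 2.5 ([2, 8]).** *AboveThreshold with Laplace noise of scale $4/\eta$ is $(\eta,0)$-DP for queries of sensitivity 1. An adaptive composition of $R$ such instances is $(\varepsilon,\delta)$-DP if $\eta\le c/\Gamma(R)$.*

For $R\le\ell$, the second statement is basic composition. Otherwise, the privacy loss $Z$ satisfies $\Pr[Z>R\eta^2/2+u]\le e^{-u^2/(2R\eta^2)}$ [8]. Integrating gives $\mathbb E(Z-\varepsilon)_+\le\varepsilon2^{-\ell}=\delta$, which implies the claim.

## 3 Optimality of Periodic Restart and Sparse Vector

We state the main theorem here and prove it in Section 4.

**Theorem 3.1 (Invisible Growth).** *There are absolute constants $c_0>0$ and $C_0\ge1$, with $c_0C_0\ge8$, for which the following holds. Suppose $\min\{R,\ell\}\ge C_0\varepsilon$, and let $h\ge1$ and $1\le g\le c_0\Gamma(R)$ be integers. Consider any $(\varepsilon,\delta)$-DP algorithm on $R$-block inputs with block length $2^h$ and entries at most $gh$.*

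*Then there are a block $r$, a position $z$ in it, a monotone sequence $x$ with entries at most $gh$ and $x_z\ge gh/4$, and a distribution on the other blocks, with the following property. The laws of all outputs through position $z$ of block $r$, when that block equals $x$ and when it equals zero, are within total variation distance $1/10$.*

The hypothesis implies $c_0\Gamma(R)\ge8$. Taking $R=1$ gives the first result of the introduction.

### 3.1 Periodic restart

Algorithm 1 is the algorithm of [1], with Laplace noise and a general restart period.

```
Algorithm 1: Periodic restart with period σ
  Input: aggregated dataset S, window size w, threshold k
  Output: Boolean vector o

  for t = 0 to T−1 do
      if t ≡ 0 (mod σ) then
          Start AboveThreshold with threshold k and η = c/Γ(⌈w/σ⌉+1).
      if the current instance has not halted then
          Give it the query S[t−w+1, t].
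      Output o_t = true if it has halted, and false otherwise.
  end
```

**Theorem 3.2.** *Let $2\le\sigma\le w\le T/3$ and $R=\lceil w/\sigma\rceil$, and suppose $\min\{R,\ell\}\ge4C_0\varepsilon$. The smallest margin of an $(\varepsilon,\delta)$-DP server on aggregated datasets with staleness $\sigma$ is $\Theta(\min\{k,\Gamma(R)\log\sigma\})$.*

*Proof.* We start with the upper bound. Always answering *true* has margin $k$. In Algorithm 1, neighbors differ on the queries of at most $R+1$ instances, so Lemma 2.5 gives privacy. With probability at least $2/3$, all noise in the current period has magnitude $O(\Gamma(R)\log\sigma)$. Every window queried in that period up to step $t$ lies inside $[t-w+1-\sigma,t]$. Both accuracy conditions follow.

For the lower bound, take a server with margin $A<k$. Set
$$R'=\lceil w/(4\sigma)\rceil\ge R/4,\qquad h=\lfloor\log\sigma\rfloor,\qquad g=\lfloor c_0\Gamma(R')\rfloor\ge8.$$
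We encode an $R'$-block input $X$, with entries at most $gh$, as an aggregated dataset. Place position $u$ of block $r$ at step $2w+2\sigma r+u$, for $0\le r<R'$ and $0\le u<2^h$. All these steps lie in $[2w,3w)$. Let $a(i)=\lfloor(i-w-1+\sigma)/(2\sigma)\rfloor$.

If $2w\notin[i,j]$, set $S[i,j]=0$. Otherwise let $(r,u)$ be the last position placed at or before step $j$, and set
$$S[i,j]=k-A-1+\begin{cases}gh&\text{if }a(i)<r,\\ X_{r,u}&\text{if }a(i)=r,\\ 0&\text{if }a(i)>r.\end{cases}$$
This function is monotone under inclusion and can be computed online. Neighboring block inputs give neighboring aggregated datasets.

At the step $t$ of position $(r,u)$, both windows of Definition 2.3 contain step $2w$ and start at an $i$ with $a(i)=r$. Both therefore have value $k-A-1+X_{r,u}$. If $gh/4\ge2A+1$, the server's answer distinguishes the two cases of Theorem 3.1 with advantage $1/3$, a contradiction. Hence $2A+1>gh/4\ge2$, and so $A\ge gh/16$. □

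### 3.2 Sparse vector

**Theorem 3.3.** *Suppose $\ell\ge C_0\varepsilon$ and $n_0\le n\le\sqrt T$, where $n_0$ is an absolute constant. The smallest error of an $(\varepsilon,\delta)$-DP tracker for monotone sequences with entries at most $n$ is $\Theta(\alpha)$, where*
$$\alpha=\min\Big\{n,\ \big(n\log T/\varepsilon\big)^{1/2},\ \big(n\,\ell\log^2T/\varepsilon^2\big)^{1/3}\Big\}.$$
*The upper bound holds at all steps simultaneously with probability at least $2/3$.*

*Proof.* If $\alpha=n$, output zero. Otherwise run $R=\lfloor n/\alpha\rfloor$ instances of AboveThreshold in succession, with thresholds $\alpha,2\alpha,\dots,R\alpha$. Each starts at the step where the previous one halts. Output $\alpha$ times the number of halted instances. There are at most $3T$ noise variables. By Lemma 2.5, the error is at most $\alpha+O(\Gamma(R)\log T)=O(\alpha)$ at all steps with probability at least $2/3$.

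For the lower bound, take $R=\lceil C_0n/\alpha\rceil$ and $a=\lfloor n/R\rfloor$. For large $n_0$ we have $a=\Theta(\alpha)$ and $R\le n$. Since $R\ge n/\alpha$, the definition of $\alpha$ gives $\Gamma(R)\log T\ge\alpha$. Set
$$h=\min\{\lfloor\tfrac12\log T\rfloor,a\},\qquad g=\min\{\lfloor c_0\Gamma(R)\rfloor,\lfloor a/h\rfloor\}.$$
Then $gh=\Omega(\alpha)$, $Rgh\le n$ and $R2^h\le T$.

Add $rgh$ to block $r$, for $r=0,\dots,R-1$, and pad with the value $n$. This turns a block input into a monotone sequence and preserves neighbors. A tracker with error below $gh/8$ would contradict Theorem 3.1. □

## 4 Invisible Growth

We first represent the output law by one vector per step, each depending only on the input so far. This lets us apply a Hardy inequality at each step separately. We then pass from one block to many.

### 4.1 A vector for each step

Let $P_x(u)$ be the probability that the output on input $x$ begins with the finite sequence $u$. Let $r_x(u)=(\sqrt{P_x(o\mid u)})_o$, taking a fixed unit vector if $P_x(u)=0$. With $b_{xy}(u)=\sqrt{P_x(u)P_y(u)}$, the standard chain rule for Hellinger distance reads

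$$b_{xy}(u)\,\|r_x(u)-r_y(u)\|^2=2b_{xy}(u)-2\sum_ob_{xy}(uo).\tag{1}$$

Write $0$ for the all-zero input, and define
$$W_x(u)=\min\{P_x(u),P_0(u)\},\qquad \xi_t(x)=\Big(\sqrt{W_x(u)}\,\big(r_x(u)-r_0(u)\big)\Big)_{u:\,|u|=t}.$$
The vector $\xi_t(x)$ depends only on $x_0,\dots,x_t$, and $\xi_t(0)=0$. All norms are Euclidean.

**Lemma 4.1.** *For all inputs $x,y$ and every step $z$,*
$$d_z(x,0)^2\le16\sum_{t\le z}\|\xi_t(x)\|^2,\qquad \sum_{t\le z}\|\xi_t(x)-\xi_t(y)\|^2\le20\,d_z(x,y)^{2/5}.$$

*Proof.* Stop an output sequence at the first prefix where one of $P_x,P_0$ exceeds twice the other, or at length $z+1$ if this has not happened. Let $\mathcal C$ be the set of stopped prefixes. Before stopping, $b_{x0}\le\sqrt2\,W_x$. Telescoping (1) gives
$$H^2:=\sum_{u\in\mathcal C}\big(\sqrt{P_x(u)}-\sqrt{P_0(u)}\big)^2\le\sqrt2\sum_{t\le z}\|\xi_t(x)\|^2.$$
At a prefix stopped early, $P_x+P_0\le3|P_x-P_0|$. Thus $d_z(x,0)\le\frac32\sum_{\mathcal C}|P_x-P_0|\le3H$, which proves the first inequality.

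For the second, let $\gamma=d_z(x,y)$. The case $\gamma=0$ is immediate. The component of $\xi_t(x)-\xi_t(y)$ at $u$ equals
$$\sqrt{\min\{W_x,W_y\}}\,(r_x-r_y)+(\sqrt{W_x}-\sqrt{W_y})_+(r_x-r_0)-(\sqrt{W_y}-\sqrt{W_x})_+(r_y-r_0).$$
We sum the squared norm of each term over $|u|\le z$. Since $\min\{W_x,W_y\}\le b_{xy}$, identity (1) bounds the first sum by $\sum_{|u|=z+1}(\sqrt{P_x}-\sqrt{P_y})^2\le2\gamma$.

For the second term, let $\theta=\gamma^{1/5}$ and call $u$ *bad* if $P_y(u)<(1-\theta)P_x(u)$. If $u$ is not bad, then $W_y\ge(1-\theta)W_x$, and the squared coefficient is at most $\theta^2b_{x0}$. By (1), these prefixes contribute at most $2\theta^2$.

Let $\mathcal B$ be the set of minimal bad prefixes of length at most $z$. They describe disjoint events, so $P_x(\mathcal B)\le\gamma/\theta$. The squared coefficient is always at most $b_{x0}$. By (1) and Cauchy–Schwarz, the prefixes in $\mathcal B$ and their extensions contribute at most
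$$2\sum_{u\in\mathcal B}b_{x0}(u)\le2\sqrt{\gamma/\theta}.$$
The second sum is therefore at most $4\gamma^{2/5}$, and so is the third by symmetry. At each $u$, at most two of the three terms are nonzero. The total is at most $2(2\gamma+8\gamma^{2/5})\le20\gamma^{2/5}$. □

### 4.2 One block

We need the following discrete Hardy inequality.

**Observation 4.2.** *If nonnegative weights satisfy $\nu_j\le2^{1+i-j}\nu_i$ for all $i\le j$, then for all nonnegative $\Delta_i$,*
$$\sum_j\nu_j\Big(\sum_{i\le j}\Delta_i\Big)^2\le24\sum_j\nu_j\Delta_j^2.$$

To see this, bound $\sqrt{\nu_j}\sum_{i\le j}\Delta_i$ by the convolution of $(\sqrt{\nu_i}\Delta_i)_i$ with $(2^{(1-i)/2})_{i\ge0}$. The latter sequence has sum less than $\sqrt{24}$.

Now let the input length be $2^h$, and write each step $z$ with $h$ binary digits, most significant first. Let $\tau_j(z)$ be the number obtained from $z$ by clearing all digits after its $j$-th zero. Then $\tau_1(z)\le\tau_2(z)\le\dots\le z$. Define
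$$x^z_t=\#\{j\text{ odd}:\tau_j(z)\le t\},\qquad y^z_t=\#\{j\text{ even}:\tau_j(z)\le t\}.$$
These monotone sequences take turns increasing, so they are neighbors. For at least half of all $z$, the number of zero digits is at least $h/2$, and then $x^z_z\ge h/4$.

The next lemma makes no privacy assumption. It says that an algorithm which cannot tell $x^z$ from its neighbor cannot tell it from zero either.

**Lemma 4.3.** *For every online algorithm and a uniformly random step $z$,*
$$\mathbb E\,d_z(x^z,0)\le88\,\big(\mathbb E\,d_z(x^z,y^z)\big)^{1/5}.$$

*Proof.* Fix a step $t$ whose zero digits are at positions $p_1<\dots<p_m$. We partition the steps $z\ge t$ into classes $0,\dots,m$. For $j<m$, class $j$ contains the steps that first differ from $t$ at position $p_{j+1}$. Class $m$ is $\{t\}$. The class probabilities are $\nu_j=2^{-p_{j+1}}$ and $\nu_m=2^{-h}$, which satisfy the hypothesis of Observation 4.2.

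If $z$ is in class $j$, then $\tau_i(z)=\tau_i(t)\le t$ for $i\le j$, and every later $\tau_i(z)$ exceeds $t$. Let $e_j$ be the sequence on $[0,t]$ with unit jumps at $\tau_j(t),\tau_{j-2}(t),\dots$, and let $e_0=e_{-1}=0$. On $[0,t]$, the inputs $x^z,y^z$ equal $e_j,e_{j-1}$ in some order.

Put $\Delta_j=\|\xi_t(e_j)-\xi_t(e_{j-1})\|$. For $z$ in class $j$,
$$\|\xi_t(x^z)-\xi_t(y^z)\|=\Delta_j,\qquad\|\xi_t(x^z)\|\le\sum_{i\le j}\Delta_i.$$
Observation 4.2 gives
$$\mathbb E\big[\mathbf 1\{z\ge t\}\,\|\xi_t(x^z)\|^2\big]\le24\,\mathbb E\big[\mathbf 1\{z\ge t\}\,\|\xi_t(x^z)-\xi_t(y^z)\|^2\big].$$
Summing over $t$ and applying Lemma 4.1 on both sides, we get
$$\mathbb E\,d_z(x^z,0)^2\le7680\,\mathbb E\,d_z(x^z,y^z)^{2/5}.$$
Jensen's inequality finishes the proof. □

### 4.3 Many blocks

It remains to find a block in which the algorithm cannot tell $gx^z$ from $gy^z$. We obtain the dependence on $\delta$ through group privacy, an idea from [9]. The square root comes from the Fourier argument for the metric cotype of Hilbert space [10].

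*Proof of Theorem 3.1.* We choose, in this order, a small constant $\kappa$, a large constant $m_0$, a small $c_0$ and a large $C_0$.

If $\min\{R,\ell\}\ge m_0$, set $m=\lfloor\min\{R,\ell\}\rfloor$ and $b=\lfloor\kappa^2m/(2\varepsilon)\rfloor$. Otherwise set $m=1$ and $b=\lfloor\kappa/\varepsilon\rfloor$. In both cases the hypothesis gives $b\ge1$. Form $m$ batches of $N=\lfloor R/m\rfloor$ blocks, and set any remaining blocks to zero. For small $c_0$ we have $g\le b\sqrt N$.

Let $M=4\lceil\sqrt N\rceil$. Choose $\chi:\mathbb Z_M\to\{0,\dots,g\}$ equal to $0$ on the first quarter of the cycle and to $g$ on the third quarter, and changing by at most $b$ between adjacent points. A block with parameters $(z,\theta)$ is the monotone sequence
$$\chi(\theta)\,x^z+(g-\chi(\theta))\,y^z.$$
Changing $\theta$ by one changes each entry by at most $b$.

Draw an independent uniform $z$ for each block. For batch $i$, independently draw uniform $\Theta_i\in\mathbb Z_M^N$, $U_i\in\{-1,0,1\}^N$ and $B_i\in\{0,1\}$. The coordinates of $\Theta_i+B_iU_i$ are the $\theta$-parameters of its blocks.

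*Choosing a batch.* Fix all these choices except the bits $B_1,\dots,B_m$. Let $\gamma_i$ be the total variation distance between the output laws given $B_i=0$ and given $B_i=1$. We claim that
$$\frac1m\sum_i\gamma_i\le3\kappa.\tag{2}$$
By Observation 2.2, every input is within $2b$ neighbor steps of the input with all bits zero. If $m=1$, this gives $\gamma_1\le2b(\varepsilon+\delta)\le3\kappa$.

Otherwise, guess each bit optimally from the output. The expected fraction of correct guesses is $\frac12+\frac1{2m}\sum_i\gamma_i$. If the output were generated with all bits zero, it would be independent of $B$. Hoeffding's inequality and group privacy therefore bound the probability that the fraction exceeds $\frac12+\kappa$ by
$$e^{\kappa^2m}\big(e^{-2\kappa^2m}+2^{-m}\big)\le\kappa,$$
where we used $m\ge m_0$. The expected fraction is at most $\frac12+\frac32\kappa$, which proves (2).

By averaging, we can select a batch $i$ and fix $z,\Theta,U$ in the other batches so that $\mathbb E\gamma_i\le3\kappa$. The bits of the other batches remain random.

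*Choosing a block.* For given $z$-parameters of batch $i$, let $F(\theta)$ be the entrywise square root of the output law when this batch has parameter vector $\theta\in\mathbb Z_M^N$. Then
$$\mathbb E\|F(\Theta_i+U_i)-F(\Theta_i)\|^2\le6\kappa.$$
Expand $F$ in characters of $\mathbb Z_M^N$. A frequency $q$ contributes to the left side with multiplier
$$2-2\prod_{r=1}^N\frac{1+2\cos(2\pi q_r/M)}3.$$
Each factor with $q_r\ne0$ has absolute value at most $1-c/N$. If $q$ has $s$ nonzero coordinates, the multiplier is therefore at least $cs/N$.

Now let $\Theta'$ be $\Theta_i$ with one uniformly chosen coordinate resampled. For $\mathbb E\|F(\Theta')-F(\Theta_i)\|^2$, the multiplier is exactly $2s/N$. So this expectation is at most $C\kappa$.

With probability at least $1/16$, the old and new values of the resampled coordinate give the blocks $gx^z$ and $gy^z$, respectively. Total variation distance is at most the Euclidean distance between square roots of laws. We can thus select a block $r$, and fix the other blocks of its batch, so that
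$$\mathbb E_z\,d_z(gx^z,gy^z)\le C\sqrt\kappa.$$
Here we regard the algorithm as an online algorithm on block $r$, whose first output includes all outputs from earlier blocks.

*Conclusion.* Apply Lemma 4.3 to this algorithm with its input multiplied by $g$. For small $\kappa$, we get $\mathbb E_z\,d_z(gx^z,0)\le1/20$. At least half of all $z$ have $x^z_z\ge h/4$, so one of them has $d_z(gx^z,0)\le1/10$. □

## 5 Bounds for statistics with limited variation

The difference $x^z-y^z$ can switch on and off about $\log T$ times. We now show that this feature is necessary, and measure what can be gained without it.

Call two monotone sequences *$v$-neighbors* if they are neighbors and the steps where they differ form at most $v$ intervals. This restriction is analogous to the flippancy of [11].

A *monitor with gap $A$* outputs $0$ with probability at least $2/3$ whenever $x_t=0$, and outputs $1$ with probability at least $2/3$ whenever $x_t\ge A$. Other thresholds reduce to this one through $x\mapsto(x-k)_+$, which preserves $v$-neighbors.

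**Theorem 5.1.** *Let $T$ be sufficiently large, $h=\log T$, $v\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/h^3$. The smallest gap $A^*$ of a monitor that is $(\varepsilon,\delta)$-DP for $v$-neighbors satisfies*
$$\frac c\varepsilon\min\{h,(vh^2)^{1/3}\}\le A^*\le\frac C\varepsilon\min\big\{h,\big(vh^2\log^2(1/\delta)\big)^{1/3}\big\}.$$

### 5.1 Upper bound

Write $\lambda=\log(1/\delta)$. AboveThreshold has gap $O(h/\varepsilon)$, so we may assume $v\lambda^2\le h$. Cap the input at the target gap, which is $O(h/\varepsilon)$. Capping preserves $v$-neighbors. Set
$$M=\lceil C\lambda/\varepsilon\rceil,\qquad\Lambda=\lceil(h\lambda/v)^{1/3}\rceil,\qquad s=C\sqrt{v\Lambda\lambda}/\varepsilon.$$

Let $x(B)$ be the increase of the input over an interval $B$, with $x_{-1}=0$. The *frame* of a dyadic interval $B$ of length $2^j$ is the dyadic interval of length $2^{\Lambda(\lfloor j/\Lambda\rfloor+1)}$ that contains it. Let $B^-$ be the part of the frame before $B$, and define
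$$q(B)=\big(x(B^-)+x(B)-M\big)_+-\big(x(B^-)-M\big)_+.$$
Algorithm 2 is the binary tree mechanism [12, 13], with the first $M$ units of each frame ignored.

```
Algorithm 2: Trimmed tree monitor
  Input: capped monotone sequence x, parameters M, Λ, s
  Output: bits o_0, ..., o_{T−1}

  Start AboveThreshold with η = ε/2 and threshold M/2,
      with every noise value clipped to [−M/5, M/5].
  for t = 0 to T−1 do
      Unless it has halted, give it x(B) for each dyadic B ending at t.
      if it has halted then
          Output o_t = 1.
      else
          Store q(B) + N(0, s²) for each dyadic B ending at t.
          Sum the stored values over the dyadic decomposition of [0, t].
          Output o_t = 1 if the sum is at least 3s√(h+1), and 0 otherwise.
  end
```

*Accuracy.* The AboveThreshold instance never halts on a query equal to zero, and always halts on a query of at least $M$. In the decomposition of $[0,t]$, the values $q(B)$ with a common frame telescope and lose at most $M$ in total. So the mean of the sum is zero if $x_t=0$, and is always at least $x_t-M\lceil(h+1)/\Lambda\rceil$. Its standard deviation is at most $s\sqrt{h+1}$. The gap is therefore
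$$O(Mh/\Lambda+s\sqrt h)=O\big((vh^2\lambda^2)^{1/3}/\varepsilon\big).$$

*Privacy.* Fix two $v$-neighbors. Each query $x(B)$ changes by at most one. Only $O(h^2/\varepsilon)$ queries are nonzero on either input, and the others can be ignored. Clipping changes one of the relevant noise values with probability at most $\delta/10$. Hence the laws of the halting time are $(\varepsilon/2,\delta/2)$-close.

Fix a halting time $t'$ that is possible on at least one of the two inputs, with $t'=T$ if there is no halt. On both inputs, every dyadic interval that ends before $t'$ has increase at most $M$.

Call $p$ a *change step* if the two inputs have different increments at $p$. There are at most $2v$ change steps. Suppose a stored $q(B)$ differs between the inputs. Then its frame contains a change step $p$ no later than the end of $B$. The frame also has increase above $M$ on one input, so it does not end before $t'$. Every smaller frame containing $p$ ends no later than $B$ does. Thus the frame of $B$ is the smallest frame that contains $p$ and does not end before $t'$. We charge $p$ to this frame.

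Consider a charged frame and one of its $\Lambda$ interval lengths. If $q(B)$ differs, there are two possibilities. Either $B$ contains a change step charged to the frame, or $B$ is the unique interval in which the smaller of the frame's two running increases reaches $M$.

So at most $4v\Lambda$ stored values differ, each by at most 2. The Euclidean sensitivity is at most $4\sqrt{v\Lambda}$, and the Gaussian mechanism [2] makes the stored values $(\varepsilon/2,\delta/2)$-close. Composition finishes the proof. □

### 5.2 Lower bound

We follow a potential along random nested intervals. The potential loses the variance of the output at each round, and we bound its gains by a statistic that privacy keeps small. The signed comparisons in a 4-ary tree are adapted from Harrison and Leeman [14].

Identify the output with the function $f(u)=o_{\lfloor uT\rfloor}$ on $[0,1)$. An *event* at time $\tau$ raises the input by $g=\lfloor1/\varepsilon\rfloor$ from step $\lceil\tau T\rceil$ on. With the algorithm's coins fixed, it leaves $f$ unchanged on $[0,\tau)$.

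For an interval $I$ on which $f$ has mean $\mu$, let $\varphi_I(f)=2\mu-\mu^2$. The *pieces* $I^1,I^2,\dots$ of $I$ are its left half, the next quarter, and so on.

A *round* starts from an interval $I$ and subdivides it into a 4-ary tree of depth $L$. The children of a node $W$ are $W_0,\dots,W_3$, from left to right. Let $p(W)=|W|/|I|$, and let $n(W)$ be one plus the number of moves to child 1 on the path to $W$. The round proceeds as follows.

1. Draw $u$ uniformly from $I$.
2. Mark at most one internal node containing $u$, choosing $W$ with probability $n(W)/(2L^2)$. These probabilities sum to at most $1/2$.
3. If $W$ is marked and $u\in W_2$, *propose* a uniform time $\tau\in W_1$, and let $J$ be the piece of $W_2$ containing $u$. Otherwise take the leaf containing $u$, and let $J$ be its piece containing $u$.

Let $a$ be the index of the piece $J$, so $\Pr[a=i]=2^{-i}$. A proposal occurs at $W$ with probability $p(W)n(W)/(8L^2)$. The total probability of a proposal is at least $1/64$.

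**Lemma 5.2.** *Fix a function $f$ and functions $f^\tau$ with values in $[0,1]$, where $f^\tau=f$ on $[0,\tau)$. Let $f'=f^\tau$ if the round proposes $\tau$, and $f'=f$ otherwise. Let $V$ be the variance, over uniform $u\in I$, of the mean of $f$ on the leaf piece containing $u$. There is a statistic $Y(\cdot)$, determined by the round, that reads its argument only to the left of $J$ and satisfies $|Y|\le L+a$ and:*

- *(a) $\mathbb E\varphi_J(f)\le\varphi_I(f)-V/2$;*
- *(b) $\mathbb EY(f)=0$ and $\mathbb EY(f)^2\le CV/L^2$;*
- *(c) $\mathbb EY(f')=\mathbb E\varphi_J(f')-\mathbb E\varphi_J(f)$.*

*Proof.* Given $J$, the point $u$ is uniform in $J$. Hence $\varphi_I(f)-\mathbb E\varphi_J(f)$ is the variance of the mean of $f$ on $J$. For every $u$, the interval $J$ is its leaf piece with probability at least $1/2$. This proves (a).

For an internal node $W$, put
$$\beta_W=\frac2{n(W)+1},\qquad e_{W,i}=\varphi_{(W_2)^i}-\varphi_{W_0},\qquad D_W=\sum_{i\ge1}2^{-i}e_{W,i}.$$
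If $W$ is marked and $u\in W_3$, set $Y=-\beta_WD_W$. If $W$ is marked and $u\in W_2$, set
$$Y=\beta_W\sum_{i<a}e_{W,i}+\sum_{\text{internal }U\subseteq W_1}\beta_U\big(\mathbf 1\{\tau\in U_1\}-\mathbf 1\{\tau\in U_3\}\big)D_U.$$
Otherwise set $Y=0$. All intervals used lie to the left of $J$, and $|Y|\le L+a$.

Since $\Pr[a>i]=2^{-i}$, the sum $\sum_{i<a}e_{W,i}$ has mean $D_W$. The ancestors $W$ of $U$ with $U\subseteq W_1$ have $n(W)=1,\dots,n(U)-1$. So the term of $U$ appears with each sign with the same probability,
$$\pi_U=\frac{p(U)}{8L^2}\big(1+2+\dots+n(U)\big).$$
This gives $\mathbb EY(f)=0$.

Replacing $f$ by $f'$ leaves every term with a minus sign unchanged. In a term with a plus sign, $\tau$ is uniform in $U_1$ and $\varphi_{U_0}$ is unchanged. Finally, $\beta_U\pi_U$ equals the probability of a proposal at $U$. This proves (c).

For the second moment, evaluate everything on $f$. The sum over $U$ is a martingale in the digits of $\tau$, and it is independent of $a$. Applying Observation 4.2 to the sum over $i<a$, we obtain
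$$\mathbb EY(f)^2\le C\sum_U\pi_U\beta_U^2\sum_i2^{-i}e_{U,i}^2\le\frac C{L^2}\sum_Up(U)\sum_i2^{-i}e_{U,i}^2.$$
Expand $f$ in the Haar basis that is orthonormal for the uniform distribution on $I$. The map $\mu\mapsto2\mu-\mu^2$ is 2-Lipschitz. So the last summand for $U$ is at most $C$ times the sum of the squared Haar coefficients at the following intervals:

- $U$ and its two halves;
- the dyadic subintervals of $U_2$ that share its right endpoint.

Different nodes $U$ give different right endpoints of $U_2$, so each coefficient is used at most twice. Each of these Haar functions is constant on leaf pieces. Their squared coefficients therefore sum to at most $V$, which proves (b). □

*Proof of the lower bound in Theorem 5.1.* Let $K=\lfloor c_1\min\{h,(vh^2)^{1/3}\}\rfloor$ for a small constant $c_1$, and let $L=\lfloor h/(10^6K)\rfloor$. Suppose a private monitor has gap at most $gK$.

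Run rounds from $[0,1)$, starting each from the previous $J$, until $2K$ times have been proposed. The proposed times are increasing. Group them into $K$ consecutive pairs, and let a uniform bit for each pair select which of its two times becomes an event. This input is independent of the algorithm's coins.

Assign each round to the first proposal made in that round or later. Call the round *live* if this proposal is selected. Given the bits, this is known before the round starts.

We track the potential $\varphi_I(f)$, where $I$ is the current interval and $f$ is the output with the events chosen so far. Initially the input is zero, so by concavity the expected potential is at most $2/3-1/9=5/9$.

The expected number of rounds is at most $128K$. Hence the final interval satisfies $\mathbb E\log(1/|I|)\le128K(2L+2)$. With probability at least $0.99$ it has length at least $T^{-1/2}$. The input equals $gK$ on all of it except an initial part of length at most $1/T$. Since $\varphi_I$ is at least the mean of $f$, the final expected potential is at least $0.65$.

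Let $V_j$ be the variance in round $j$, and let $\mathcal V=\mathbb E\sum_jV_j$. Later events lie inside that round's $J$, so its statistic $Y_j$ can be evaluated on the final output. Lemma 5.2(a) and (c) give
$$0.09+\mathcal V/2\le\mathbb E\sum_{j\text{ live}}Y_j.\tag{3}$$

Partition the pairs into $\lceil K/v\rceil$ groups of size at most $v$. For a group $G$, let $Y_G$ be the sum of $Y_j$ over its live rounds, and let $\mathcal V_G$ be the contribution of its rounds to $\mathcal V$. Let $\widetilde Y_G$ be the same statistic as $Y_G$, evaluated on the output obtained after flipping all bits of $G$.

After the flip, none of the rounds in this sum inserts an event. By Lemma 5.2(b), its terms are martingale differences given the bits and the coins. The flipped bits are still uniform, so
$$\mathbb E\widetilde Y_G^2\le C\mathcal V_G/L^2.$$
The two inputs differ by $\pm g$ on at most $v$ intervals, so they are at most $2g$ $v$-neighbor steps apart. Thus $Y_G$ and $\widetilde Y_G$ have $(2,e^2\delta/\varepsilon)$-close laws.

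The waiting times between proposals are geometric, so $|Y_j|\le L+a_j$ gives $\mathbb EY_G^2\le C(|G|L)^2$. Integrating tail probabilities and using Chebyshev's inequality,
$$\mathbb E|Y_G|\le e^2\,\mathbb E|\widetilde Y_G|+\int_0^\infty\min\{e^2\delta/\varepsilon,\Pr[|Y_G|>y]\}\,dy\le\frac CL\sqrt{\mathcal V_G}+C|G|L\sqrt{\delta/\varepsilon}.$$
By Cauchy–Schwarz, the right side of (3) is at most $\frac CL\sqrt{\lceil K/v\rceil\mathcal V}+Ch^{-1/2}$. Subtracting $\mathcal V/2$ and maximizing over $\mathcal V$ gives
$$0.09\le\frac{C\lceil K/v\rceil}{L^2}+Ch^{-1/2}\le C\Big(\frac{K^2}{h^2}+\frac{K^3}{vh^2}\Big)+Ch^{-1/2}.$$
This is false for small $c_1$ and large $T$. □

**Caveats** The lower bounds of Sections 3 and 4 apply to algorithms that are private for all neighbors in Definition 2.1. An algorithm that uses more about its statistic can do better. For example, the number of distinct users in a growing window has $v=1$, so Algorithm 2 applies to it. Our constants are large, and the results do not compare mechanisms at the concrete parameters of [1]. Inputs are fixed in advance, as in [1]. We have not closed the factor $\log^{2/3}(1/\delta)$ in Theorem 5.1.
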